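# The Shot Complexity of Certifying Quantum Classifiers Beyond the Hypothesis Testing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum hypothesis testing certifies a fidelity ball around the input of a quantum classifier, using a number of shots that does not depend on the dimension $d$. The ball is optimal if only the class probabilities of that input are known, but a protocol could also probe other states. We determine what such probing can achieve for binary classifiers accessed as black boxes, with a pure benign input. Protocols may be adaptive and may use entanglement and quantum memory. For every such classifier, certifying any larger ball takes more than $(d-2)/40$ shots. Up to a second, explicit threshold, $\Theta(d)$ shots are necessary and sufficient. Beyond it the cost is $\Theta(d^2/\log d)$, provided that the score of the benign class is bounded away from one on all inputs. The tight rates assume constant margins, and the protocols that attain them check a device against a known design. The lower bounds hold even when the design is known.

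## I. Introduction

Small perturbations of an input state can change the prediction of a quantum classifier [1, 2]. Weber, Liu, Li, Zhang and Zhao [3] used quantum hypothesis testing (QHT) to obtain a guarantee against such perturbations, extending an argument from randomized smoothing [4]. If a binary classifier gives a state $\sigma$ its predicted label with probability $p>1/2$, then the prediction is the same for every state whose fidelity with $\sigma$ exceeds

$$r_{\rm F}=\tfrac12+\sqrt{p(1-p)}.$$

They showed that some classifier attains this bound. Their certification protocol runs the classifier on $\sigma$ and estimates $p$, at a cost independent of the dimension $d$.

This optimality is relative to the information that the protocol collects, and a particular classifier can be much more robust. Its exact threshold can be computed from a full description [5], but learning that description takes $\Theta(d^2)$ shots [6]. Classically, querying a second input distribution can already improve the hypothesis testing certificate [7]. It is therefore natural to ask how many shots are needed to improve on $r_{\rm F}$, and by how much it can be improved.

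In this work we answer both questions, classifier by classifier, for binary classification of a pure benign state under black-box access. The cost has three regimes, summarized in Table I. The first transition is exactly at $r_{\rm F}$. On $n$ qubits, no sound protocol with $o(2^n)$ shots certifies a larger ball than QHT does, for any classifier. The second transition is at a threshold $r_{\rm L}$ determined by an adversary who may also lose the system.

The closest earlier results concern testing whether a channel equals a given one in diamond distance. For the completely depolarizing channel with constant output dimension, Fawzi, Flammarion, Garivier and Oufkir [8] showed that order $d^2$ uses are necessary and sufficient if each output is measured separately. Further lower bounds for that channel appear in Ref. [9]. For adaptive protocols with quantum memory, Rosenthal et al. [10] proved a lower bound of $\Omega(\sqrt d)$ for every channel, and of $\Omega(d)$ for channels with a fixed pure output. Liu et al. [11] proved an $\Omega(\sqrt d)$ bound for distinguishing a random basis measurement from a random number generator. The shot cost of *attacking* a classifier is studied in Ref. [12].

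Like Refs. [8, 10], we hide a defect in a random direction. Our first lower bound needs a defect that makes an arbitrary classifier saturate the QHT bound exactly. Our second must reach $d^2/\log d$ against protocols that are both adaptive and coherent, for which we know of no earlier tight bound.

The model and theorems are presented in 'Results' and their scope is examined in 'Discussion'. The proofs are in 'Methods', except for the analysis of one protocol, which is in the Supplementary Note.

**Table I. Summary of results**, under the assumptions of Theorem 1.

| Fidelity $f$ to be certified | Shots | Lower bound | Protocol |
|---|---|---|---|
| $f\ge r_{\rm F}+\Delta$ | $\Theta(1)$ | trivial | Ref. [3] |
| $r_{\rm L}+\Delta\le f\le r_{\rm F}$ | $\Theta(d)$ | Theorem 2 | Theorem 4(a) |
| $f\le r_{\rm L}-\Delta$, all scores at most $1-\Delta$ | $\Theta(d^2/\log d)$ | Theorem 3 | Theorem 4(b) |

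## II. Results

### A. Preliminaries

*Notation.* Let $\mathcal H=\mathbb C^d$ with $d\ge2$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\{A>0\}$ for the positive spectral projector of $A$. Scalars stand for multiples of the identity. For $\tau\ge0$ the fidelity is $F(\tau,\sigma)=(\mathrm{Tr}\sqrt{\sigma^{1/2}\tau\sigma^{1/2}})^2$. The letters $c,C$ denote positive absolute constants that may change between lines. Unless stated otherwise, $\sigma=|\psi\rangle\langle\psi|$ is pure. Adversarial states may always be mixed.

*Quantum classifiers.* A binary classifier is an operator $0\le\Lambda\le1$. On input $\rho$ it returns the benign label $+$ with probability $\mathrm{Tr}[\Lambda\rho]$, called the score, and otherwise returns $-$. It is *robust at fidelity* $f\in(0,1]$ if every state with $F(\rho,\sigma)\ge f$ has score greater than $1/2$. For the classifier to be certified, we assume that $p=\mathrm{Tr}[\Lambda\sigma]>1/2$.

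*Certification protocols.* In one *shot*, a protocol hands a $d$-dimensional register to the device and receives the label. The register may be entangled with the protocol's memory, and arbitrary quantum operations are allowed between shots. At the end the protocol accepts or rejects.

A protocol is *sound* at $f$ if it accepts with probability at most $1/3$ whenever the device is not robust at $f$. Let $N(\Lambda,f)$ be the least number of shots of a sound protocol that accepts $\Lambda$ with probability at least $2/3$. The protocol may be tailored to $\sigma$ and $\Lambda$. Thus lower bounds on $N$ apply to every sound protocol, while upper bounds describe the verification of a known design.

*The loss threshold.* Define

$$r_{\rm L}=\max\{F(\tau,\sigma):\ \tau\ge0,\ \mathrm{Tr}\,\tau\le1,\ \mathrm{Tr}[\Lambda\tau]\le\tfrac12\}.\tag{1}$$

With $\mathrm{Tr}\,\tau=1$, this would be the exact robustness threshold of $\Lambda$. Allowing $\mathrm{Tr}\,\tau<1$ lets the adversary lose the system, with a loss counted as the label $-$.

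We have $r_{\rm L}\le r_{\rm F}$, with strict inequality unless $\Lambda(1-\Lambda)\psi=0$. To see this, note that for $A>0$ the Cauchy–Schwarz inequality gives

$$\sigma\le\langle\psi|A^{-1}|\psi\rangle\,A.\tag{2}$$

Taking $A=\Lambda+s$ with $s>0$ and using strict convexity of $1/(x+s)$, we obtain

$$r_{\rm L}\le(s+\tfrac12)\langle\psi|(\Lambda+s)^{-1}|\psi\rangle\le(s+\tfrac12)\Big(\frac p{1+s}+\frac{1-p}s\Big).$$

The right side equals $r_{\rm F}$ at $s=\sqrt{1-p}/(\sqrt p-\sqrt{1-p})$, or in the limit $s\to0$ if $p=1$. So a classifier that is not projective on $\psi$ is always more robust than QHT certifies.

### B. Three regimes of certification

**Theorem 1 (Shot complexity).** *Fix $\Delta>0$. Let $\sigma$ be pure, and suppose that $\mathrm{Tr}[\Lambda\rho]\ge\frac12+\Delta$ for every state with $F(\rho,\sigma)\ge f$. Then, with constants depending only on $\Delta$,*

$$N(\Lambda,f)=\begin{cases}\Theta(1)&\text{if } f\ge r_{\rm F}+\Delta,\\ \Theta(d)&\text{if } r_{\rm L}+\Delta\le f\le r_{\rm F},\\ \Theta(d^2/\log d)&\text{if } f\le r_{\rm L}-\Delta\text{ and }\Lambda\le1-\Delta.\end{cases}$$

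The first case is the protocol of Ref. [3]: estimating $p$ to within $\Delta^2/4$ determines $r_{\rm F}$ to within $\Delta/2$. The other cases follow from Theorems 2–4 below, with $\eta=\Delta/2$ in Theorem 3.

### C. Lower bounds

**Theorem 2 (Optimality of the QHT bound).** *For every binary classifier $\Lambda$, every pure $\sigma$ with $p>1/2$, and every $f\le r_{\rm F}$,*

$$N(\Lambda,f)>(d-2)/40.$$

This bound needs no margin or noise assumption. The proof changes the classifier on one random input direction so that it becomes a worst-case classifier for QHT. It applies even if each shot returns the entire output of an isometric dilation of the classifier. The absence of a quadratic search speedup is in the spirit of Ref. [13], which shows that amplitude amplification requires inverse queries.

**Theorem 3 (The second barrier).** *Let $0<\eta<1/2$ and $\Lambda\le1-\eta$. For every $\sigma$, pure or mixed, and every $f\le(1-2\eta)r_{\rm L}$,*

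$$N(\Lambda,f)\ge c\,\eta^2d^2/\log d.$$

Here the hidden defect is a direction of low score, which the adversary uses to simulate loss. The assumption $\Lambda\le1-\eta$ holds, for example, if the readout flips the label with probability $\eta$. It cannot be dropped. The classifier $\Lambda=1$ is certified by $O(d)$ shots on the maximally mixed state, because a device that is not robust returns $-$ on that state with probability at least $1/(2d)$.

### D. Robustness certification

**Theorem 4 (Matching protocols).** *Let $\Delta>0$.*

*(a) If $\sigma$ is pure and $f\ge r_{\rm L}+\Delta$, then $N(\Lambda,f)=O(d/\Delta^6)$.*

*(b) If every state with $F(\rho,\sigma)\ge f$ has score at least $\frac12+\Delta$, then $N(\Lambda,f)=O_\Delta(d^2/\log d)$.*

The first protocol checks the action of the device's operator on a single vector, without entanglement or adaptivity. The second repeatedly halves a subspace, using a very noisy estimate of the device to choose which half to keep. Each choice slightly amplifies a hidden defect, and the gains accumulate over order $\log d$ rounds. The logarithm in Theorem 3 is therefore necessary.

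### E. Toy example

Consider the $n$-qubit classifier $\Lambda=0.9$. It gives every state the same score, so it is perfectly robust. Its thresholds are $r_{\rm F}=0.8$ and $r_{\rm L}=5/9$. Certification takes a constant number of shots at fidelity $0.9$, $\Theta(2^n)$ shots at fidelity $0.7$, and $\Theta(4^n/n)$ shots at fidelity $0.5$.

## III. Discussion

The tightness result of Ref. [3] exhibits a classifier for which the QHT bound cannot be improved. Theorem 2 shows that, for pure inputs and black-box access, improving it is exponentially expensive for every binary classifier. Theorem 1 also shows that, apart from the margins, raising the budget from order $d$ to $o(d^2/\log d)$ gains nothing for a classifier with noisy readout.

The lower bounds do not cover protocols that inspect the circuit of the device or run it backwards. They also do not cover threat models smaller than a fidelity ball, such as a known noise channel. We count only shots and have not optimized the dependence on $\Delta$. Extending the full classification to mixed benign states and to more than two labels remains open.

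## IV. Methods

For the lower bounds we purify the protocol. It starts in a pure state, applies isometries between shots, and ends by measuring a projector $\Pi_{\rm acc}$.

### A. Proof of Theorem 2

We may assume $d\ge3$. Write $\Lambda=K^\dagger\Pi K$, where $K$ is an isometry into a strictly larger space and $\Pi$ is a projector. We give the protocol the whole output of $K$, which can only help it.

*The hidden classifier.* Suppose first that $p<1$. Write $\Pi K\psi=K\Lambda\psi+\kappa e$, where $e$ is a unit vector orthogonal to the range of $K$. Let $v$ be a uniformly random unit vector in a subspace of dimension $D=d-2$ orthogonal to $\psi$ and $\Lambda\psi$. Define the isometry

$$K_v=K(1-|v\rangle\langle v|)+|e\rangle\langle v|$$

and the classifier $\Lambda_v=K_v^\dagger\Pi K_v$.

Since $K_v\psi=K\psi$ and $K_v(\Lambda\psi+\kappa v)=\Pi K\psi$, the range of $K_v$ contains the unit vectors

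$$a=\Pi K\psi/\sqrt p,\qquad b=(1-\Pi)K\psi/\sqrt{1-p}.$$

The state $K_v^\dagger(a+b)/\sqrt2$ has score $1/2$ under $\Lambda_v$. Its fidelity with $\sigma$ is $(\sqrt p+\sqrt{1-p})^2/2=r_{\rm F}$. Hence no $\Lambda_v$ is robust at $f$. If $p=1$, the same conclusion holds with $e=b$ spanning an added output dimension on which $\Pi$ vanishes.

*Indistinguishability.* Consider a protocol with $N$ shots. Let $\Psi$, $\Psi_v$ and $\Xi_v$ be its final vectors when every call applies $K$, $K_v$ and $L_v=K+|e\rangle\langle v|$, respectively. The map $L_v$ is not an isometry, but $K^\dagger L_v=K_v^\dagger L_v=1$. Therefore $\langle\Psi|\Xi_v\rangle=\langle\Psi_v|\Xi_v\rangle=1$, and

$$\|\Psi-\Psi_v\|\le\|\Psi-\Xi_v\|+\|\Xi_v-\Psi_v\|=2\sqrt{\|\Xi_v\|^2-1}.\tag{3}$$

For $A\subseteq\{1,\dots,N\}$, define a unit vector $\chi_A$ by running the protocol as follows. At calls outside $A$, apply $K$. At calls in $A$, set the query register aside and return $e$. The registers set aside are listed in time order. Then

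$$\Xi_v=\sum_k(\langle v|^{\otimes k}\otimes1)\chi_k,\qquad \chi_k=\sum_{|A|=k}\chi_A.$$

Distinct sets of equal size give orthogonal vectors. Indeed, at the last call where they differ, one output is $e$ and the other lies in the range of $K$, and the same isometries act afterwards. Thus $\|\chi_k\|^2=\binom Nk$.

Cross terms between different $k$ vanish on averaging over the phase of $v$. Also $\mathbb E\,|v\rangle\langle v|^{\otimes k}\le\binom{D+k-1}k^{-1}\le k!/D^k$. Consequently

$$\mathbb E\|\Xi_v\|^2\le\sum_{k\ge0}(N/D)^k.$$

If $N\le D/40$, then (3) gives $\mathbb E\|\Psi-\Psi_v\|\le2/\sqrt{39}<1/3$. This distance bounds the difference of acceptance probabilities, so a sound protocol accepts $\Lambda$ with probability less than $2/3$. $\square$

### B. Concentration for adaptive quantum protocols

To prove Theorem 3 we will bound high derivatives of the acceptance probability. Fix $\Lambda\le1-\eta$ and a matrix $0\le Y\le1-\eta$. Consider the device with measurement operators

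$$M_+=\Lambda^{1/2}(1-Y)\Lambda^{1/2},\qquad M_-=1-M_+\ge\eta.$$

Set

$$K_+=(1-Y)^{1/2}\Lambda^{1/2},\quad K_-=M_-^{1/2},\quad B_+=\sqrt\eta\,(1-Y)^{-1/2},\quad B_-=\sqrt\eta\,\Lambda^{1/2}M_-^{-1/2}.$$

For $o=\pm$ we have $\|B_o\|\le1$ and $B_oK_o=\sqrt\eta\,\Lambda^{1/2}$. A shot is implemented by the isometry

$$K\phi=\sum_o|o\rangle\otimes(|o\rangle\otimes K_o\phi)_{\mathsf E}.$$

The protocol receives the first register and never acts on the environment $\mathsf E$. On $\mathsf E$ define

$$\ell(Z)=-\sum_oo\,|o\rangle\langle o|\otimes B_o^\dagger ZB_o,\qquad\text{so that}\qquad K^\dagger\ell(Z)K=0.\tag{4}$$

Write $\mathsf E_t$ and $\ell_t$ for the copies belonging to shot $t$. For a $d$-dimensional register $\mathsf S$, let

$$G_t=\sum_{a,b}\ell_t(|b\rangle\langle a|)\otimes|a\rangle\langle b|_{\mathsf S},\qquad J_k=\sum_{t_1,\dots,t_k\ \text{distinct}}G_{t_1}\cdots G_{t_k},\qquad J_0=1.$$

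Up to sign, each block of $G_t$ is the swap operator conjugated by a contraction. So $G_t$ is Hermitian and $\|G_t\|\le1$.

Fix $1\le N\le d^2$. Call $\Psi$ *causal* if it is the final vector, including environments, of a protocol with at most $N$ shots that holds $\mathsf S$ among its registers. The content of $\mathsf S$ may thus depend coherently on everything the protocol has seen.

The first lemma uses complex interpolation towards nearly unitary products, an idea used for matrix inequalities in Refs. [14, 15].

**Lemma 1.** *Let $\Psi$ be causal and let $X=\sum_{t\in\mathcal T}c_tG_t$ with $c_t\in[-1,1]$. Let the operator $O$ act trivially on $\mathsf E_t$ for all $t\in\mathcal T$. Then, for $L\ge1$,*

$$\|XO\Psi\|\le2e\sqrt{NL}\,\max\{\|O\Psi\|,\ de^{-L}\|O\|\}.$$

*Proof.* Denote the maximum by $b$. For $z\in\mathbb C$ let $U(z)=\prod_{t\in\mathcal T}(1+zc_tG_t)$, with later times on the left. Let $U'(z)$ be the same product with $\mathsf S$ replaced by a fresh register $\mathsf S'$.

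The vector $U'(z)(\Psi\otimes|a\rangle_{\mathsf S'})$ can be generated by applying each factor directly after its shot. By (4),

$$K^\dagger(1+\bar zc_tG_t)(1+zc_tG_t)K\le1+|z|^2,$$

so its norm is at most $e^{N|z|^2/2}$. The operator $O_a=\langle a|_{\mathsf S}O$ commutes with $U'(z)$. After renaming $\mathsf S'$ as $\mathsf S$, we therefore have

$$U(z)O\Psi=\sum_aO_aU'(z)(\Psi\otimes|a\rangle),$$

which has norm at most $d\|O\|e^{N|z|^2/2}$. For imaginary $z$, Hermiticity also gives $\|U(z)\|\le e^{N|z|^2/2}$.

The entire function $g(z)=e^{Nz^2/2}U(z)O\Psi$ thus satisfies $\|g(z)\|\le b$ on the imaginary axis, and $\|g(z)\|\le be^{L+N(\mathrm{Re}\,z)^2}$ everywhere. By the three-lines theorem,

$$\|g(z)\|\le b\,e^{2\sqrt{NL}\,|\mathrm{Re}\,z|}\qquad\text{for }|\mathrm{Re}\,z|\le\sqrt{L/N}.$$

Cauchy's estimate on the circle of radius $1/(2\sqrt{NL})$ gives the claimed bound on $g'(0)=XO\Psi$. $\square$

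Lemma 1 cannot be iterated directly, because successive factors act on the same environments. We get around this by comparing a random half of the shots with the other half.

**Lemma 2.** *Let $h_k=\sqrt{N(k+\log d)}$. Every causal $\Psi$ satisfies $\|J_k\Psi\|\le(Ch_k)^k$ for all $k\ge1$.*

*Proof.* Let $\varepsilon_t$ be independent uniform signs, and write $\|\xi\|_\varepsilon=(\mathbb E\|\xi\|^2)^{1/2}$. A *letter* is an operator $X=\sum_{t:\varepsilon_t=-1}c_tG_t$ with deterministic $c_t\in[-1,1]$. Let $x_j$ be the supremum of $\|w\Psi\|_\varepsilon$ over products $w$ of $j$ letters. Then $x_0=1$ and $x_j\le N^j$. We claim that

$$x_{j+1}\le Ch_{j+1}\big(x_j+2^{-j}\sqrt{x_{2j}}\big).\tag{5}$$

Fix a letter $X$ and a product $w$ of $j$ letters. Write $X=X^+-D$, where

$$X^+=\sum_{t:\varepsilon_t=+1}c_tG_t,\qquad D=\sum_t\varepsilon_tc_tG_t.$$

To bound $Dw\Psi$, expand $w\Psi=\sum_{|A|\le j}\varepsilon_A\xi_A$, where $\varepsilon_A=\prod_{t\in A}\varepsilon_t$. The coefficient of $\varepsilon_A$ in $Dw\Psi$ is

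$$\sum_{t\in A}c_tG_t\xi_{A\setminus t}+\sum_{t\notin A}c_tG_t\xi_{A\cup t}.$$

The first sum has at most $j+1$ nonzero terms, and each $\xi$ appears in at most $N$ such sums. The second has at most $N$ terms, and each $\xi$ appears in at most $j$ such sums. Cauchy–Schwarz and Parseval give

$$\|Dw\Psi\|_\varepsilon\le2\sqrt{N(j+1)}\,x_j.$$

To bound $X^+w\Psi$, note that $w^\dagger w$ is a product of $2j$ letters. If $x_{2j}=0$, then $w\Psi=0$. Otherwise set $\theta=2^jN\sqrt{x_{2j}}$ and split $w=w_0+w_1$, where $w_0$ retains the singular values that are at most $\theta$. Since $\|w_1\Psi\|\le\|w^\dagger w\Psi\|/\theta$,

$$\|X^+w_1\Psi\|_\varepsilon\le Nx_{2j}/\theta=2^{-j}\sqrt{x_{2j}}.$$

For fixed signs, $w_0$ acts trivially on the environments appearing in $X^+$, and $\|w_0\Psi\|\le\|w\Psi\|$. Apply Lemma 1 with $L=1+\log(4^jNd)\le3(j+1+\log d)$. This bounds $\|X^+w_0\Psi\|_\varepsilon$ by the right side of (5), which proves the claim.

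Let $\Omega=\max_{j\ge1}x_j^{1/j}/h_j$. The maximum exists because the ratios tend to zero. Suppose it is attained at index $j+1$. Since $h_{2j}\le2h_j$, inequality (5) gives

$$(\Omega h_{j+1})^{j+1}\le2Ch_{j+1}(\Omega h_{j+1})^j.$$

Hence $\Omega\le2C$ and $x_k\le(2Ch_k)^k$ for all $k$.

It remains to remove repeated times. Let $\zeta_t=e^{i\varphi_t}$ be independent phases, where $\varphi_t$ has density $(1+\cos\varphi)/2\pi$. Then $\mathbb E\zeta_t=1/2$ and $\mathbb E\zeta_t^m=0$ for $m\ge2$, so

$$J_k=4^k\,\mathbb E_{\zeta,\varepsilon}\Big(\sum_{t:\varepsilon_t=-1}\zeta_tG_t\Big)^k.$$

For fixed $\zeta$, separating real and imaginary parts expands the power into $2^k$ products of $k$ letters, with coefficients of modulus one. Thus $\|J_k\Psi\|\le8^kx_k$. $\square$

### C. Proof of Theorem 3

*The hidden classifier.* For a unit vector $v$, let

$$\Lambda_v=\Lambda^{1/2}S_v^2\Lambda^{1/2},\qquad S_v=\big(1-(1-\eta)|v\rangle\langle v|\big)^{1/2}.$$

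Then $\Lambda_v\le\Lambda$. Moreover, $\Lambda_v$ has the same spectrum as $S_v\Lambda S_v\le S_v^2$, so some state $\omega$ has $\mathrm{Tr}[\Lambda_v\omega]\le\eta$.

Take an optimizer $\tau$ of (1), and add a multiple of $\omega$ to $(1-2\eta)\tau$ to obtain a state $\rho$. Its score under $\Lambda_v$ is at most $(1-2\eta)/2+\eta=1/2$. Fidelity is monotone and homogeneous in its first argument, so $F(\rho,\sigma)\ge(1-2\eta)r_{\rm L}\ge f$. Hence no $\Lambda_v$ is robust at $f$.

*Derivatives of the acceptance probability.* Fix a protocol with $1\le N\le d^2$ shots. Let $P(Y)$ be its acceptance probability on $\Lambda^{1/2}(1-Y)\Lambda^{1/2}$, viewed as a polynomial in the entries of $Y$. Let $\partial$ be the matrix of differential operators $\partial_{ab}=\partial/\partial Y_{ba}$, and let $\partial^k$ be its matrix power. We show that, for $0\le Y\le1-\eta$,

$$\|\partial^kP(Y)\|\le(Ch_k/\eta)^k,\qquad|\mathrm{Tr}\,\partial^kP(Y)|\le(Ch_k/\eta)^k.\tag{6}$$

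Let $\Psi$ be the final vector at $Y$. Inserting $1+\ell(Z)$ before tracing out an environment changes $M_o$ into $M_o-o\eta\Lambda^{1/2}Z\Lambda^{1/2}$. Therefore

$$P(Y+\eta Z)=\langle\Psi|\Pi_{\rm acc}\prod_t(1+\ell_t(Z))|\Psi\rangle,\qquad \eta^k(\partial^kP)_{ab}=\langle\Psi|\Pi_{\rm acc}(J_k)_{ab}|\Psi\rangle.$$

The first bound in (6) is Lemma 2 applied to $\Psi\otimes u$, for an arbitrary unit vector $u$ in $\mathsf S$.

For the second bound, note that the entries of $G_t$ commute with those of $G_{t'}$ for $t\ne t'$. Under $\mathrm{Tr}_{\mathsf S}$ we may therefore rotate the latest time to the front:

$$\mathrm{Tr}_{\mathsf S}J_k=k\sum_tD_t,\qquad D_t=\sum_{a,b}(J^{<t}_{k-1})_{ab}\otimes\ell_t(|a\rangle\langle b|).$$

Here $J^{<t}_{k-1}$ involves only shots before $t$. By (4), the vectors $D_t\Psi$ are pairwise orthogonal.

Let $\Psi_t$ be the vector just before shot $t$, and take $\mathsf S$ to be its query register. The identity $B_oK_o=\sqrt\eta\,\Lambda^{1/2}$ gives

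$$\|D_t\Psi\|\le\sqrt2\,\|J^{<t}_{k-1}\Lambda_{\mathsf S}^{1/2}\Psi_t\|.$$

The vector $\Lambda^{1/2}_{\mathsf S}\Psi_t\otimes|0\rangle+(1-\Lambda)^{1/2}_{\mathsf S}\Psi_t\otimes|1\rangle$ is causal, so Lemma 2 bounds the right side. It follows that $\|(\mathrm{Tr}_{\mathsf S}J_k)\Psi\|\le k\sqrt{2N}(Ch_k)^{k-1}$, which proves (6).

*Averaging over the hidden direction.* For $m\ge d$, let $\mu_m$ be the law of the first $d$ coordinates of a uniformly random unit vector in $\mathbb C^m$. For multi-indices $\alpha,\beta$, its moments are

$$\mathbb E_{\mu_m}v^\alpha\bar v^\beta=\frac{\delta_{\alpha\beta}\,\alpha!}{m(m+1)\cdots(m+|\alpha|-1)}.$$

Hence every polynomial $q(v,\bar v)$ satisfies the integration by parts formula

$$m\,\mathbb E_{\mu_m}[v_bq]=\mathbb E_{\mu_{m+1}}[\partial q/\partial\bar v_b].\tag{7}$$

For $0\le s\le1-\eta$ put $Y=s|v\rangle\langle v|$ and $I_k=\mathbb E_{\mu_{d+k-1}}\langle v|\partial^kP(Y)|v\rangle$. Then $I_1$ is the derivative of $\mathbb E_{\mu_d}P(Y)$ with respect to $s$. On functions of $Y$, the operator $\partial/\partial\bar v_b$ acts as $s\sum_av_a\partial_{ba}$. So (7) yields

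$$(d+k-1)I_k=\mathbb E_{\mu_{d+k}}\mathrm{Tr}\,\partial^kP(Y)+sI_{k+1}.$$

Iterate this $M=\lceil\log_2d\rceil$ times and apply (6). With $\lambda=C\sqrt{N\log d}/(\eta d)$, we obtain

$$|I_1|\le\sum_{k=1}^M\lambda^k+d\lambda^{M+1}.$$

If $N\le c\eta^2d^2/\log d$ with $c$ small enough, then $\lambda\le1/8$ and $|I_1|\le1/7+1/32<1/3$. Integrating over $s$ shows that the acceptance probability on $\Lambda$ differs from its average on $\Lambda_v$ by less than $1/3$. A sound protocol therefore cannot accept $\Lambda$ with probability $2/3$. $\square$

### D. Proof of Theorem 4(a)

Let $\Lambda'$ be the device and let $Z=\Lambda'-\Lambda$. With probability $1/2$ call the device, and otherwise simulate $\Lambda$ and negate the label. This implements the measurement $(1\pm Z)/2$ with at most one shot. The following test uses random probes, as in Ref. [8].

**Lemma 3.** *Let $V,V'$ be isometries into $\mathcal H$ with $r$ and $r'$ columns, and let $B=V^\dagger ZV'$. For $\theta>0$ and $0<\alpha<1/2$, there is a test with $O((1+rr'/\theta^2)\log(1/\alpha))$ shots that rejects with probability at most $\alpha$ if $Z=0$, and with probability at least $0.9-\alpha$ if $\|B\|_2\ge\theta$.*

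*Proof.* Draw independent uniformly random unit vectors $u\in\mathbb C^r$ and $u'\in\mathbb C^{r'}$. For fixed $x$ and $0<t\le1$,

$$\Pr[\,|\langle u|x\rangle|^2<t\|x\|^2/r\,]\le t,$$

and likewise for $u'$. By Markov's inequality, with probability at least $1-2t$, the right singular vectors of $B$ whose squared overlap with $u'$ is below $t/r'$ carry at most half of $\|B\|_2^2$. Thus, with probability at least $1-3t$,

$$|\langle u|B|u'\rangle|^2\ge t^2\|B\|_2^2/(2rr').$$

Take $t=1/30$. By polarization, $\langle u|B|u'\rangle$ is a combination of four expectation values of $Z$ with bounded coefficients. Hoeffding's inequality lets us estimate it to within $c\theta/\sqrt{rr'}$, with failure probability $\alpha$, using the stated number of shots. Reject if the modulus of the estimate exceeds this accuracy. $\square$

The program (1) is strictly feasible. By duality there are $a,b\ge0$ with $\sigma\le a\Lambda+b$ and $a/2+b=r_{\rm L}$. In particular $a\le2$. Put

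$$A=a\Lambda+b+\Delta/2,\qquad A'=a\Lambda'+b+\Delta/2,\qquad x=A^{-1}\psi/\|A^{-1}\psi\|.$$

Since $\sigma\le A$, we have $\langle\psi|A^{-1}|\psi\rangle\le1$. Suppose that $\|Zx\|\le\Delta^3/16$. The identity $A'^{-1}=A^{-1}-aA'^{-1}ZA^{-1}$ then gives

$$\langle\psi|A'^{-1}|\psi\rangle\le1+8\|Zx\|/\Delta^2\le1+\Delta/2.$$

By (2), every state with $\mathrm{Tr}[\Lambda'\rho]\le1/2$ has fidelity at most $(1+\Delta/2)(f-\Delta/2)<f$ with $\sigma$. So $\Lambda'$ is robust at $f$. It therefore suffices to apply Lemma 3 with $V=1$, $V'=x$, $\theta=\Delta^3/16$ and $\alpha=0.1$. $\square$

## Supplementary Note: Proof of Theorem 4(b)

A device that is not robust at $f$ has $\|Z\|\ge\Delta$, where $Z=\Lambda'-\Lambda$. It suffices to distinguish this case from $Z=0$ using the measurement $(1\pm Z)/2$.

Lemma 3 handles bounded $d$, so we fix $\Delta$ and let $d$ be large. Padding $Z$ with zeros, we may assume $d=16^m$. We run the protocol below for both $Z$ and $-Z$, and accept if both runs accept. For soundness we may therefore assume $\lambda_{\max}(Z)=\|Z\|$.

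We use two known facts.

- There is a channel that maps $\omega^{\otimes n}$, for every state $\omega$, to the average of $|\phi\rangle\langle\phi|^{\otimes n}$ over uniformly random purifications $\phi$ of $\omega$. The purifying space has the same dimension as the system. See Ref. [16] and Theorem 1.1 of Ref. [17].
- An $r\times r$ matrix from the Gaussian unitary ensemble (GUE), with entry variance $1/r$, has norm at most $3$ except with probability $Ce^{-cr}$. With the same failure bound, a $2r\times2r$ standard complex Gaussian matrix has norm at most $C\sqrt r$ [19].

### A. A noisy estimate of the device

Following Ref. [17], we combine random purification with Hayashi's measurement [18].

**Lemma 4.** *Let $V$ be an isometry with $r$ columns and let $B=V^\dagger ZV$. With $n\ge r^2$ shots one can obtain a Hermitian matrix $H$ that can be coupled to a GUE matrix $W$ so that, with probability $1-O(r^{-2})$,*

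$$H=W+\frac{\sqrt{n/2}}rB+\mathcal E,\qquad\|W\|\le3,\qquad\|\mathcal E\|\le C\big(r/\sqrt n+\|B\|\big).$$

*Proof.* Send half of a maximally entangled state of rank $r$ through $V$ and into the measurement. The label and the other half are then in the state

$$\omega=\frac1{2r}\big[(1+B^{\mathsf T})\oplus(1-B^{\mathsf T})\big].$$

Convert $n$ copies into $n$ copies of a random purification $\phi$. On the symmetric subspace, measure the POVM $|x\rangle\langle x|^{\otimes n}d\nu(x)/n!$, where $\nu$ is the standard complex Gaussian measure. Regard the outcome as a $2r\times2r$ matrix $X$, and set

$$H^{\mathsf T}=\mathcal D(XX^\dagger)/\sqrt{2n},$$

where $\mathcal D$ subtracts the second diagonal block from the first.

The outcome has density $|\langle\phi|x\rangle|^{2n}/n!$ with respect to $\nu$. Its component orthogonal to $\phi$ is therefore standard Gaussian. Its component along $\phi$ is independent of that one and has squared modulus distributed as $\mathrm{Gamma}(n+1)$. Neither a global phase nor a unitary on the purifying space affects $XX^\dagger$. Adding and subtracting an independent Gaussian component along $\phi$, we may thus write

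$$X=b\sqrt\omega+g,\qquad \mathbb E|b-\sqrt n|^2\le4,$$

where $g$ is a standard complex Gaussian matrix.

With probability $1-O(r^{-2})$, we have $|b-\sqrt n|\le r$ and $\|g\|\le C\sqrt r$. Also $\|\sqrt\omega-(2r)^{-1/2}\|\le\|B\|/\sqrt{2r}$. The terms of $XX^\dagger$ then contribute to $H^{\mathsf T}$ as follows:

- $|b|^2\omega$ contributes $\sqrt{n/2}\,B^{\mathsf T}/r+O(\|B\|)$.
- The cross terms contribute $\mathcal D(g+g^\dagger)/(2\sqrt r)+O(r/\sqrt n+\|B\|)$.
- $gg^\dagger$ contributes $O(r/\sqrt n)$.

The matrix $\mathcal D(g+g^\dagger)/(2\sqrt r)$ is GUE with entry variance $1/r$. Take $W$ to be its transpose. $\square$

### B. The protocol

Let $\gamma\le1/9$ be a small absolute constant, fixed below. Put

$$T=d^{1/100},\qquad n=\big\lceil2\big(17d/(\gamma\Delta m)\big)^2\big\rceil,\qquad\beta=\sqrt{n/2}/d.$$

The protocol maintains an isometry $V$ with $r$ columns, initially the identity. Write $Y=(d/r)V^\dagger ZV$. For $r=d,d/2,\dots,2d^{1/4}$, it performs the following round.

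1. Apply Lemma 3 with $V'=V$, $\theta=Tr/d$ and $\alpha=1/d$. Reject if that test rejects.
2. If $r>\sqrt d$, set $H=0$. Otherwise the round is *active*: obtain $H$ from Lemma 4, and reject if $\|H\|>4$.
3. Draw a uniformly random traceless Hermitian unitary $R$ on $\mathbb C^r$. Restrict $V$ to the range of $Q=\{R+\gamma H>0\}$, which has dimension $r/2$.

The protocol accepts if no round rejects. There are $3m$ rounds, of which $m$ are active. The number of shots is

$$mn+O(d^2T^{-2}\log^2d)=O_\Delta(d^2/\log d).$$

In an active round, Lemma 4 gives

$$H=W+\beta Y+\mathcal E,\qquad\|\mathcal E\|\le T^{-2}(1+\beta\|Y\|).\tag{8}$$

In particular, if $Z=0$ the protocol accepts with probability $1-o(1)$.

### C. Soundness

Let $y=\lambda_{\max}(Y)$ and $y_-=\max\{0,-\lambda_{\min}(Y)\}$. Initially $y\ge\Delta$ and $y_-\le y$. We will maintain the invariant

$$y\ge\Delta/2,\qquad y_-\le2y.\tag{9}$$

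The first round with $\|Y\|_2>T$ rejects with probability at least $0.9-1/d$. By (8), an active round with $\beta y>9$ rejects with probability $1-o(1)$. It remains to show that, except with probability $o(1)$, the protocol cannot finish without meeting one of these two cases.

Consider a round in which (9) holds, neither case occurs, and the protocol does not reject. Put $\delta=\gamma\beta$ if the round is active. Otherwise put $\delta=0$ and $W=0$. In both cases $\delta y\le9\gamma\le1$.

*The new projector.* Let $Q_0=\{R+\gamma W>0\}$. The resolvent identity gives

$$Q-Q_0=\frac\gamma{2\pi i}\oint_{|z-1|=1}(z-R-\gamma H)^{-1}(H-W)(z-R-\gamma W)^{-1}dz.$$

Both resolvents equal $(z-R)^{-1}+O(\gamma)$. Evaluating the leading term and using (8), we find

$$2Q=1+R_0+\tfrac\delta2(Y-RYR)+O(\gamma\delta y+T^{-2}),\qquad R_0=2Q_0-1.\tag{10}$$

Conditioned on the earlier rounds and on $\|W\|\le3$, the matrix $R+\gamma W$ is unitarily invariant. Hence $R_0$, like $R$, is a uniformly random traceless Hermitian unitary. In any fixed basis, the entries of each have mean square at most $2/r$.

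Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalues of modulus at least $1/T$, and let $Y_1=\Pi Y$. The rank of $\Pi$ is at most $T^4$, and $r\ge T^{25}$. By Markov's inequality, $\|\Pi R\Pi\|$ and $\|\Pi R_0\Pi\|$ are at most $T^{-2}$, except with probability $O(T^{-13})$. In that case $\|\Pi RYR\Pi\|\le2/T$. On the range of $\Pi$, equation (10) becomes

$$\Gamma:=2\Pi Q\Pi=1+\tfrac\delta2Y_1+O(\gamma\delta y+T^{-2}+\delta/T).$$

*The new spectrum.* The next round has $Y'=2QYQ$, restricted to the range of $Q$. This is within $2/T$ of $2QY_1Q$, whose nonzero eigenvalues are those of $\Gamma^{1/2}Y_1\Gamma^{1/2}$. Using $\|Y\|\le2y$, $y\le T$ and $\delta y\le9\gamma$, we get

$$\Gamma^{1/2}Y_1\Gamma^{1/2}=Y_1+\tfrac\delta2Y_1^2+O(\gamma\delta y^2+1/T),$$

with an absolute implied constant. Fix $\gamma$ so that the first error term is at most $\delta y^2/8$. Then

$$y'\ge y+\tfrac38\delta y^2-O(1/T),\qquad y'_-\le y_-+\tfrac18\delta y^2+O(1/T).\tag{11}$$

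*Accumulation.* Over all $3m$ rounds, both the exceptional probabilities and the $O(1/T)$ errors sum to $o(1)$. By (11), we therefore have $y\ge\Delta-o(1)$ and $y_-\le y+o(1)$ throughout, so (9) persists.

In an active round $\delta y^2$ is much larger than $1/T$. Hence (11) gives $y'\ge y+\delta y^2/4$, and so

$$1/y'\le1/y-\delta/8.$$

If all $m$ active rounds were of this kind, $1/y$ would decrease by at least $m\gamma\beta/8\ge17/(8\Delta)$. This is impossible, since $0<1/y\le2/\Delta$. The protocol therefore rejects with probability at least $0.9-o(1)$. $\square$
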